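# Exceptional times for the Hamiltonian in continuous-discrete optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a continuous-discrete optimal control problem with variable switching times and unbounded controls, the maximized Hamiltonian agrees almost everywhere with a piecewise absolutely continuous function, but it may drop below that function at exceptional times. We determine which sets of exceptional times occur. Suppose that the vector field and its first derivatives in time and state, evaluated at the optimal control, are dominated by a function in $L^p$, $1\le p<2$. Then for every multiplier the exceptional set is a countable union of compact null sets whose gap lengths are summable to the power $(2-p)/2$. If the data are twice continuously differentiable in time and state, with integrably dominated second derivatives, the power improves to $(2-p)/(2+p)$ for at least one multiplier. For $p=1$ the resulting bounds on the Hausdorff dimension are $1/2$ and $1/3$. Both descriptions are exact: every such set occurs in a problem with a unique solution and, up to scaling, a unique multiplier. The improvement does not follow from the maximum principle, since extremals of bilinear problems in sufficiently high dimension attain any power below $(2-p)/2$.

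## 1 Introduction

The state of a continuous-discrete control system follows an equation $\dot x=f_k(t,x,u(t))$ between switching times $\tau_k$, and at each $\tau_k$ it makes a jump chosen from a convex set. Holmåker [11, Theorem 4] gave necessary conditions for such problems with variable switching times, without assuming that the optimal control is bounded. They involve an adjoint vector $\eta$, an adjoint variable $\eta_0$ belonging to the time, and the maximized Hamiltonian
$$M(t)=\sup_{u\in\Omega_k}\eta(t)f_k(t,x(t),u).$$
Between two switching times $\eta_0$ is absolutely continuous, and
$$\eta_0(t)+M(t)\le0\quad\text{everywhere, with equality almost everywhere.}$$
For an autonomous problem the equality is conservation of energy.

Equality at every point is obtained in [11] under an extra hypothesis, numbered (5.16) there. It holds if $f_k$ and $\partial f_k/\partial x$, evaluated at the optimal control, are dominated by a function in $L^2$. Admissibility only provides a function in $L^1$. We ask what happens between these two cases: *which sets can occur as the set of times where $\eta_0+M<0$?*

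The *gaps* of a compact subset $C$ of a compact interval $I$ are the components of $I\setminus C$. For $0<\gamma<1$ let $\mathcal G_\gamma$ be the class of compact null sets $C\subset I$ such that
$$\sum_{\Delta\text{ a gap of }C}|\Delta|^\gamma<\infty,$$
and let $\mathcal G^\sigma_\gamma$ be the class of their countable unions. For $1\le p<2$ put
$$\gamma_1=\frac{2-p}{2},\qquad \gamma_2=\frac{2-p}{2+p}.$$

In Section 5 we assume that the vector field and its first derivatives are dominated by a function in $L^p$. A short argument shows that the exceptional set of every multiplier lies in $\mathcal G^\sigma_{\gamma_1}$. The main result, Theorem 5, concerns $C^2$ data with integrably dominated second derivatives. In that case an optimal process has a multiplier whose exceptional set lies in $\mathcal G^\sigma_{\gamma_2}$. The proof combines an inequality for quadratic forms (Section 2) with a second-order condition for changes of speed (Sections 3 and 4).

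In Section 6 we show that every set in either class occurs under the corresponding hypotheses. For the smaller class a bilinear problem suffices, so more smoothness gives no further gain. We also construct extremals of bilinear problems for which the smaller exponent fails. All the examples are without jumps, and as far as we know the results are new also for problems without jumps.

For bounded controls the absence of exceptional times is classical [14]. Multiprocesses with variable times are treated in [8], and Palladino and Vinter [13] study the regularity of the Hamiltonian when the data have bounded variation in time. We have found no earlier estimate of the size of the exceptional set beyond its being null. Our question is modelled on Davie's converse [9] to Tonelli's partial regularity theorem, which concerns a different singular set. Gap sums appear in Leray's work on singular times [12], in [7], and in the description of critical values by Bates and Norton [6].

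Several tools are borrowed. Using the speed as a control goes back to Dubovitskii and Milyutin and is also the device of [11]. For the reduction to finite-dimensional problems see [10]. Multipliers of bounded index, and the penalty proof in Section 3, are taken from Arutyunov [4]. The symplectic form of the second variation is due to Agrachev and Gamkrelidze [2], and Section 2 is a quantitative form of the relation between Morse and Maslov indices, for which see [1]. The curve in Section 6.2 uses Assouad's idea [5] of distributing scales among orthogonal subspaces, and was suggested by the vertical curves of Antonelli and Young [3].

## 2 Quadratic forms with few positive squares

On $\mathbb C^N$ let $\langle\zeta,\zeta'\rangle=\sum_j\zeta_j\bar\zeta'_j$ and $\omega(\zeta,\zeta')=\operatorname{Im}\langle\zeta,\zeta'\rangle$. Given vectors $\zeta_1,\dots,\zeta_\nu\in\mathbb C^N$ and numbers $q_1,\dots,q_\nu$, consider
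$$Q(a)=\sum_j q_ja_j^2+\sum_{j<l}a_ja_l\,\omega(\zeta_j,\zeta_l),\qquad a\in\mathbb R^\nu. \tag{2.1}$$
We need a bound for the diagonal terms that does not depend on $\nu$.

**Theorem 1.** *Let $q_j>0$, $\varrho_j>0$ and $|\zeta_j|^2\le\varrho_j$ for all $j$. Assume that $\mathbb R^\nu$ has a subspace of codimension at most $\kappa$ on which $\sum a_j\zeta_j=0$ and $Q(a)\le0$. Then*
$$\sum_{j=1}^\nu\arctan\frac{2q_j}{\varrho_j}\le\frac{\pi\kappa}2 .$$

*Proof.* By decreasing all $q_j$ slightly and passing to the limit afterwards, we may assume that $Q$ is negative definite on the subspace. We may also assume that the codimension equals $\kappa$.

Let $\mathcal B$ be the convex set of complex symmetric $\nu\times\nu$ matrices with positive definite real part. For $B\in\mathcal B$ we have $\operatorname{Re}\bar v^TBv>0$ when $v\ne0$, so the leading $l\times l$ blocks $B_l$ are invertible. Write
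$$B_l=\begin{pmatrix}B_{l-1}&b\\ b^T&B_{ll}\end{pmatrix},\qquad c=B_{l-1}^{-1}b,\qquad d_l=\frac{\det B_l}{\det B_{l-1}}=B_{ll}-b^Tc,$$
with $d_1=B_{11}$. Since $d_l=\bar v^TB_lv$ for $v=(-c,1)$, we can take $\arg d_l\in(-\pi/2,\pi/2)$. Thus $\Theta(B)=\sum_l\arg d_l$ is a continuous argument of $\det B$ on $\mathcal B$. If $O$ is real and orthogonal, $\Theta(O^TBO)$ is another one. The two agree at the identity matrix, and hence everywhere.

Now let $\varepsilon>0$, and let $B$ be the matrix of the form
$$\varepsilon|a|^2+\Big|\sum a_j\zeta_j\Big|^2+2iQ(a),\qquad a\in\mathbb R^\nu.$$
Choose an orthonormal basis whose first $\nu-\kappa$ vectors diagonalize $Q$ on the given subspace. In this basis the first $\nu-\kappa$ arguments tend to $-\pi/2$ as $\varepsilon\to0$. The others are less than $\pi/2$, so
$$\Theta(B)+\nu\pi/2\le\pi\kappa+o(1). \tag{2.2}$$

In the original basis, $B_{ll}=\varepsilon+|\zeta_l|^2+2iq_l$ and $B_{jl}=\langle\zeta_j,\zeta_l\rangle$ for $j<l$. Fix $l$ and put $U=\sum_{j<l}c_j\zeta_j$ and $V=\sum_{j<l}\bar c_j\zeta_j$. Then $b^Tc=\langle U,\zeta_l\rangle$, and
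$$\tfrac12(|U|^2+|V|^2)\le\bar c^T(\operatorname{Re}B_{l-1})c=\operatorname{Re}\bar c^Tb=\operatorname{Re}\langle V,\zeta_l\rangle\le\tfrac12(|V|^2+|\zeta_l|^2).$$
Therefore $|U|\le|\zeta_l|$ and $|b^Tc|\le|\zeta_l|^2$. So $d_l$ lies in the disc with centre $s+2iq_l$ and radius $s=\varepsilon+|\zeta_l|^2$. One tangent from the origin to this disc is the imaginary axis, and the other has argument $2\arctan(2q_l/s)-\pi/2$. It follows that
$$\arg d_l+\frac\pi2\ge2\arctan\frac{2q_l}{\varrho_l+\varepsilon}.$$
Sum over $l$, use (2.2), and let $\varepsilon\to0$. ∎

## 3 A finite-dimensional extremal problem

Let $\varphi_0,\dots,\varphi_m$ be $C^2$ functions of $w=(y,\beta)$ near the origin of a Euclidean space. We minimize $\varphi_0$ subject to
$$\varphi_i\le0\ \ (1\le i\le m_0),\qquad \varphi_i=0\ \ (m_0<i\le m),\qquad\beta\ge0.$$
The following result is essentially contained in [4]. We include the proof.

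**Theorem 2.** *If $0$ is a local solution, there is a unit vector $\lambda$ with*
$$\lambda_i\le0\ \ (0\le i\le m_0),\qquad\lambda_i\varphi_i(0)=0\ \ (1\le i\le m_0), \tag{3.1}$$
*such that $\Gamma=\sum\lambda_i\varphi_i$ satisfies $\Gamma_y(0)=0$ and $\Gamma_\beta(0)\le0$, and $\Gamma_{yy}(0)$ has at most $m$ positive eigenvalues.*

*Proof.* Let $\pi_i(s)=\max(s,0)^4$ for $1\le i\le m_0$ and $\pi_i(s)=s^4$ for $i>m_0$. Let $w_\nu$ minimize
$$\varphi_0+|w|^4+\nu\sum_{i\ge1}\pi_i(\varphi_i)$$
over the part of a small closed ball where $\beta\ge0$. Every limit point $w$ of this sequence is feasible and satisfies $\varphi_0(w)+|w|^4\le\varphi_0(0)$. Hence $w_\nu\to0$.

Let $\lambda^\nu$ be the unit vector in the direction of
$$-\big(1,\ \nu\pi_1'(\varphi_1(w_\nu)),\ \dots,\ \nu\pi_m'(\varphi_m(w_\nu))\big),$$
and put $\Gamma^\nu=\sum\lambda_i^\nu\varphi_i$. The conditions for a minimum at $w_\nu$ give $\Gamma^\nu_y=o(1)$ and $\Gamma_\beta^\nu\le o(1)$. They also give $\Gamma^\nu_{yy}[h,h]\le o(1)|h|^2$ for all $h$ annihilated by the $m$ functionals $\partial\varphi_i/\partial y\,(w_\nu)$, $i\ge1$. Any limit point of $\lambda^\nu$ has the required properties. ∎

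## 4 The control problem and its second variation

### 4.1 Multipliers

We use the setting of [11, Section 5.2], with the time included in the state. Put $X=(t,x)\in\mathbb R^N$ and $F_k=(1,f_k)$, and give the jumps $J_k$ a first component equal to zero. The times $\tau_0\le\dots\le\tau_{r+1}$ are variable, and
$$\dot X=F_k(X,u(t)),\quad u(t)\in\Omega_k,\quad\text{on }I_k=[\tau_{k-1},\tau_k],$$
$$X(\tau_k^+)-X(\tau_k)=Y_k=J_k(X(\tau_k),z_k),\quad z_k\in Z_k,\quad 1\le k\le r.$$
At the left endpoint of $I_k$ we always use values after the jump. With $X_k=X(\tau_k)$, the boundary data are
$$e=(X_0,X_1,Y_1,\dots,X_r,Y_r,X_{r+1}).$$
We minimize $g_0(e)$ subject to $g_i(e)\le0$ for $1\le i\le m_0$ and $g_i(e)=0$ for $m_0<i\le m$. Times can be fixed by constraints, and integral costs are included by an extra state variable.

**Assumption 1.** The functions $F_k(\cdot,u)$, $J_k(\cdot,z)$ and $g_i$ are $C^1$, and $F_k$ and $\partial F_k/\partial X$ are continuous in $u$. The sets $J_k(X,Z_k)$ are convex. A measurable control with values in $\Omega_k$ is admissible on $I_k$ if for each closed ball $K$ there is $\rho\in L^1(I_k)$ with
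$$|F_k(X,u(t))|+\Big|\frac{\partial F_k}{\partial X}(X,u(t))\Big|\le\rho(t),\qquad X\in K,\ t\in I_k. \tag{4.1}$$

This is assumed throughout. Fix an admissible process $(X_*,u_*,z_*)$ satisfying the constraints. From now on $\tau_k$ and $I_k$ refer to this process, $K$ contains its trajectory in the interior, and $\rho$ satisfies (4.1) for $u_*$.

Given $\lambda\in\mathbb R^{m+1}$, put $G=\sum\lambda_ig_i$. Define the row vector $P=(\eta_0,\eta)$ backwards in time by
$$P(\tau_{r+1})=G_{X_{r+1}},\qquad \dot P=-P\,\frac{\partial F_k}{\partial X}(X_*,u_*),$$
$$P(\tau_k)=P(\tau_k^+)+\big(P(\tau_k^+)+G_{Y_k}\big)\frac{\partial J_k}{\partial X}+G_{X_k},$$
with all derivatives evaluated at the given process. We call $\lambda\neq0$ a *multiplier* if it satisfies (3.1), with the values of the $g_i$ in place of $\varphi_i(0)$, and

(a) $P(\tau_0)=-G_{X_0}$;

(b) $P(t)F_k(X_*(t),u_*(t))=0$ a.e. on $I_k$;

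(c) $P(t)F_k(X_*(t),u)\le0$ for all $t\in I_k$ and $u\in\Omega_k$;

(d) $(P(\tau_k^+)+G_{Y_k})[J_k(X_*(\tau_k),z)-J_k(X_*(\tau_k),z_{*,k})]\le0$ for all $z\in Z_k$.

Theorem 4 of [11] states that an optimal process has a multiplier. Any process that has a multiplier is called an *extremal*.

### 4.2 Changes of speed

**Assumption 2.** The functions $F_k(\cdot,u)$, $J_k(\cdot,z)$ and $g_i$ are $C^2$. On each $I_k$ there is an integrable function $\tilde\rho\ge\rho$ with
$$|\partial^2F_k/\partial X^2\,(X,u_*(t))|\le\tilde\rho(t),\qquad X\in K.$$

Write vectors in phase space as $(y,\pi)$, with $y$ a column and $\pi$ a row. Identify $(y,\pi)$ with $y+i\pi^T\in\mathbb C^N$, so that
$$\omega((y,\pi),(y',\pi'))=\pi y'-\pi'y.$$
On $I_k$ let $b$, $A$ and $S$ denote $F_k$, $\partial F_k/\partial X$ and the Hessian in $X$ of $P(t)F_k$, all evaluated at $(X_*(t),u_*(t))$. The curve $\Lambda=(X_*,P)$ satisfies $\dot\Lambda=(b,-PA)$. Let $\Phi$ be the fundamental matrix at $\tau_{k-1}$ of the real linear system
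$$\dot y=Ay,\qquad\dot\pi=-\pi A-y^TS.$$
It preserves $\omega$, since $S$ is symmetric. Put $V=\Phi^{-1}\dot\Lambda$, and for a step function $\alpha$ on $I_k$ define
$$Q(\alpha)=\iint_{s<t}\alpha(s)\alpha(t)\,\omega(V(s),V(t))\,ds\,dt. \tag{4.2}$$

**Theorem 3.** *Under Assumption 2, an optimal process has a multiplier with the following property. For every $k$ and all disjoint open intervals $\Delta_1,\dots,\Delta_\nu\subset I_k$, the span of their characteristic functions has a subspace of codimension at most $m+2N$ on which $\int\alpha V\,dt=0$ and $Q(\alpha)\le0$.*

*Proof.* A *scheme* is a finite collection of objects of three kinds:

1. subintervals $\Delta_j$ of the intervals $I_k$;
2. triples $(k,s,w)$ with $s\in I_k$ and $w\in\Omega_k$;
3. pairs $(k,z)$ with $z\in Z_k$.

Attach a parameter $\alpha_j$ to each object of the first kind, and a parameter $\beta_j$ to each of the others. Put $\alpha(t)=\sum\alpha_j\chi_{\Delta_j}(t)$. Starting from $X_*(\tau_0)+\xi$, solve
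$$dX/dt=(1+\alpha(t))F_k(X,u_*(t))$$
successively on the intervals $I_k$, where $t$ is now only a parameter. For each triple $(k,s,w)$, stop at $s$ and follow the flow of $F_k(\cdot,w)$ for time $\beta_j$. Triples with the same $k$ and $s$ are taken in a fixed order. At the end of $I_k$, $k\le r$, make the jump
$$J_k(X,z_{*,k})+\sum\beta_j[J_k(X,z_j)-J_k(X,z_{*,k})],$$
where the sum is over the pairs $(k,z_j)$ of the scheme.

By Assumption 2, the resulting boundary data $e(\xi,\alpha,\beta)$ are $C^2$ near zero. For small parameters with $\beta\ge0$ they belong to an admissible process. Indeed, the true time is the first component of $X$, so the control is obtained from $u_*$ by a piecewise affine change of time and the insertion of constant pieces. The jumps are allowed by convexity. Theorem 2 therefore applies to $\varphi_i=g_i\circ e$, with $y=(\xi,\alpha)$ and $\Gamma=G\circ e$.

By the definition of $P$, a displacement $\delta X$ of the state at $t$ changes $\Gamma$ by $P(t)\delta X$ to first order. Hence at zero
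$$\Gamma_\xi=P(\tau_0)+G_{X_0},\qquad\Gamma_{\alpha_j}=\int_{\Delta_j}Pb\,dt.$$
The derivatives $\Gamma_{\beta_j}$ are the left-hand sides of (c) and (d).

For a given scheme, consider the unit vectors $\lambda$ that satisfy (3.1) and the first-order conditions, and for which $\Gamma_{\alpha\alpha}(0)$ has at most $m$ positive eigenvalues. They form a non-empty compact set, which decreases when the scheme is enlarged. So one $\lambda$ serves for all schemes. It satisfies (a)–(d).

It remains to compute the Hessian. Let $\alpha$ be supported in $I_k$. Denote by $y$ and $y_2$ the first and second derivatives at $\varepsilon=0$ of the trajectory corresponding to $\varepsilon\alpha$. They vanish at $\tau_{k-1}$, and
$$\dot y=Ay+\alpha b,\qquad\frac d{dt}(Py_2)=y^TSy+2\alpha PAy.$$
The function $\zeta(t)=\Phi(t)\int_{\tau_{k-1}}^t\alpha V\,ds$ has the form $(y,\pi)$, where
$$\dot\pi=-\pi A-y^TS-\alpha PA.$$
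Consequently
$$\frac d{dt}(Py_2+\pi y)=\alpha(PAy+\pi b)=\alpha\,\omega(\zeta,\dot\Lambda).$$
The integral of the right-hand side over $I_k$ is $Q(\alpha)$, because $\Phi$ preserves $\omega$.

For these variations $\Gamma$ is a $C^2$ function of $X(\tau_k)$ with gradient $P(\tau_k)$. If $\int\alpha V\,dt=0$, then $y(\tau_k)=0$, and so
$$\Gamma_{\alpha\alpha}[\alpha,\alpha]=P(\tau_k)y_2(\tau_k)=Q(\alpha).$$
The condition $\int\alpha V\,dt=0$ has codimension at most $2N$, and the Hessian is non-positive on a subspace of codimension at most $m$. ∎

## 5 The exceptional times

Fix a multiplier and an interval $I=I_k$ of positive length, and drop the index $k$. Define
$$D(s)=-\eta_0(s)-M(s)=\inf_{u\in\Omega}\big[-P(s)F(X_*(s),u)\big],$$
$$\mathcal E(s,t)=-P(s)F(X_*(s),u_*(t)).$$
Then $0\le D(s)\le\mathcal E(s,t)$. The function $D$ is upper semicontinuous, being an infimum of continuous functions, and it vanishes a.e. So
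$$C_a=\{s\in I:D(s)\ge a\},\qquad a>0,$$
is a compact null set. The exceptional set $\{D>0\}$ is the union of the sets $C_{1/j}$.

For an interval $\Delta$ put $R(\Delta)=\int_\Delta\rho$. If $\rho\in L^p$, Hölder's inequality gives
$$R(\Delta)^2\le|\Delta|^{2-2/p}\mu(\Delta)^{2/p},\qquad\text{where }\mu(\Delta)=\int_\Delta\rho^p. \tag{5.1}$$

### 5.1 Once differentiable data

**Theorem 4.** *Assume that $\rho\in L^p(I)$, where $1\le p<2$. Then $C_a\in\mathcal G_{\gamma_1}$ for every multiplier and every $a>0$. Thus the exceptional set belongs to $\mathcal G^\sigma_{\gamma_1}$.*

*Proof.* Let $c=\max_I|P|$. For almost every $t$, the absolutely continuous function $\mathcal E(\cdot,t)$ vanishes at $t$, and its derivative at $s$ is bounded by $2c\rho(s)\rho(t)$. Hence
$$D(s)\le2c\rho(t)\Big|\int_s^t\rho\Big|.$$
Integrating in $t$ over an interval $\Delta$ with endpoint $s$, we get $D(s)|\Delta|\le cR(\Delta)^2$.

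If $C_a$ is non-empty, each of its gaps has an endpoint in $C_a$. By (5.1), every gap satisfies
$$|\Delta|^{(2-p)/2}\le(c/a)^{p/2}\mu(\Delta),$$
and the right-hand sides have a finite sum. ∎

### 5.2 Twice differentiable data

The preceding proof bounds $R(\Delta)^{-2}\int_\Delta\mathcal E(s,t)\,dt$ for each interval separately. Optimality bounds the sum of these quantities over disjoint intervals.

**Theorem 5.** *Let the process be optimal and let Assumption 2 hold. Then there is a multiplier with the following properties on every interval $I=I_k$ of positive length.*

*(i) There is a constant $C$ such that, for every family of disjoint intervals $\Delta_j=(s_j,t_j)\subset I$,*
$$\sum_j\frac1{R(\Delta_j)^2}\int_{\Delta_j}\mathcal E(s_j,t)\,dt\le C. \tag{5.2}$$

*(ii) If $\rho\in L^p(I)$, where $1\le p<2$, then $C_a\in\mathcal G_{\gamma_2}$ for every $a>0$. Thus the exceptional set belongs to $\mathcal G^\sigma_{\gamma_2}$.*

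*Proof.* Take the multiplier from Theorem 3. The constants below do not depend on the intervals.

Let $\Delta$ have left endpoint $s$, and write $R=R(\Delta)$ and $\tilde R=\int_\Delta\tilde\rho$. We have $|\dot\Lambda|=O(\rho)$. By (b) and Taylor's formula, for a.e. $t\in\Delta$,
$$\begin{aligned}\mathcal E(s,t)&=(P(t)-P(s))b(t)+P(s)\big[F(X_*(t),u_*(t))-F(X_*(s),u_*(t))\big]\\&=\omega(\Lambda(t)-\Lambda(s),\dot\Lambda(t))+O(\tilde\rho(t)R^2).\end{aligned}$$
For $\sigma,t\in\Delta$, the matrix $\Phi(t)\Phi^{-1}(\sigma)$ differs from the identity by $O(\tilde R)$. Therefore
$$\Phi(t)\int_s^tV\,d\sigma=\Lambda(t)-\Lambda(s)+O(R\tilde R).$$
Comparing with (4.2), we obtain
$$\int_\Delta\mathcal E(s,t)\,dt=Q(\chi_\Delta)+O(R^2\tilde R). \tag{5.3}$$

Now take a finite family of disjoint intervals, numbered from left to right, and put
$$q_j=Q(\chi_{\Delta_j}),\qquad\zeta_j=\int_{\Delta_j}V\,dt.$$
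Then $Q(\sum a_j\chi_{\Delta_j})$ is the form (2.1). Since $|V|=O(\rho)$, there is a constant $C_1$ such that both $|\zeta_j|^2$ and $2q_j$ are at most $\varrho_j=C_1R(\Delta_j)^2$. Apply Theorems 3 and 1 to the intervals with $q_j>0$. As $\arctan x\ge\pi x/4$ on $[0,1]$, we get
$$\sum_{q_j>0}\frac{q_j}{R(\Delta_j)^2}\le C_1(m+2N).$$
The errors in (5.3) contribute $O(\int_I\tilde\rho)$ to the sum in (5.2). This proves (i) for finite families. The general case follows because the terms are non-negative.

For (ii), apply (5.2) to the gaps of $C_a$ whose left endpoint belongs to $C_a$. At most one gap is omitted. We find
$$a|\Delta_j|\le\theta_jR(\Delta_j)^2,\qquad\text{where }\theta_j\ge0\text{ and }\sum\theta_j\le C.$$
By (5.1), $a|\Delta_j|^{(2-p)/p}\le\theta_j\,\mu(\Delta_j)^{2/p}$. Raise this to the power $p/(2+p)$ and use Hölder's inequality:
$$\sum_j|\Delta_j|^{(2-p)/(2+p)}\le(C/a)^{p/(2+p)}\,\mu(I)^{2/(2+p)}.\qquad∎$$

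**Remark 1.** Sets in $\mathcal G_\gamma^\sigma$ have $\gamma$-dimensional Hausdorff measure zero (compare [7]). To see this for $C\in\mathcal G_\gamma$, remove the $n$ largest gaps. The remaining intervals cover $C$, and the length of each is the sum of the lengths of the gaps it contains. The sum of the $\gamma$-th powers of these lengths is therefore at most a tail of the gap sum.

In particular, admissibility alone makes the exceptional set $\mathcal H^{1/2}$-null. Under Assumption 2 it is $\mathcal H^{1/3}$-null for the multiplier of Theorem 5.

## 6 Problems with prescribed exceptional times

The problems in this section have no jumps, fixed endpoints, the fixed time interval $[0,1]$, and an autonomous cost $\int_0^1L(x,u)\,dt$. We write the cost as the final value of an extra state variable starting at zero. The corresponding component of $P$ is the constant $\lambda_0$, and $\eta_0$ is also constant. With $\eta$ now denoting the components belonging to $x$,
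$$PF=\eta_0+\lambda_0L+\eta f.$$
The endpoint conditions merely express $\lambda$ in terms of $P$. So the multipliers correspond to the non-zero solutions of the adjoint equation with $\lambda_0\le0$ that satisfy (b) and (c).

If $C\in\mathcal G_\gamma$ is non-empty, integration over the gaps shows that
$$\operatorname{dist}(\cdot,C)^{\gamma-1}\in L^1(0,1). \tag{6.1}$$

### 6.1 Optimal processes

Let $x\in\mathbb R$ and $u\in\Omega\subset\mathbb R^3$, and consider the problem
$$\text{minimize }\int_0^1L(x,u)\,dt,\qquad\dot x=u_1,\quad x(0)=0,\quad x(1)=\ell. \tag{6.2}$$
We treat two cases:
$$\begin{aligned}&\text{(I)}&&L=\sqrt{1+(u_1x-u_2)^2}-1+u_3,&&\gamma=\gamma_1;\\&\text{(II)}&&L=u_3-xu_2,&&\gamma=\gamma_2.\end{aligned}$$
In both cases a control in $L^p$ satisfies (4.1) with $\rho\in L^p$. In case (II) Assumption 2 holds as well.

**Theorem 6.** *Let $1\le p<2$, and let $E\subset[0,1]$ be a non-empty set in $\mathcal G^\sigma_\gamma$. In each of the cases (I) and (II) there are $\ell>0$ and a closed set $\Omega$ with the following properties. Problem (6.2) has a unique optimal process, and its control belongs to $L^p$. The multiplier is unique up to a positive factor, $\lambda_0<0$, and the exceptional set is exactly $E$. If $E\in\mathcal G_\gamma$, we can make $D$ constant on $E$.*

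*Proof.* Write $E=\bigcup E_j$ with non-empty $E_j\in\mathcal G_\gamma$, using a single term if $E\in\mathcal G_\gamma$. Put $\delta_j=\operatorname{dist}(\cdot,E_j)$ and $b=(1-\gamma)/p$. Then $b=1/2$ in case (I), and $\gamma-1=2b-2$ in case (II). By (6.1) we can choose positive $\varepsilon_j$, tending to zero if there are infinitely many, such that
$$v_*=1+\sum\varepsilon_j\delta_j^{-b}\in L^p,\qquad\psi=1+\sum\varepsilon_j\delta_j^{\gamma-1}\in L^1.$$
The function $v_*$ is lower semicontinuous, infinite on $E$, and essentially unbounded. Let $x_*(t)=\int_0^tv_*$ and $\ell=x_*(1)$, and let $T$ be the inverse of $x_*$. For $s\in E_j$ and $t\neq s$,
$$v_*(t)\ge\varepsilon_j|t-s|^{-b},\qquad|x_*(t)-x_*(s)|\ge\varepsilon_j|t-s|^{1-b}. \tag{6.3}$$

We parametrize the controls by $(v,w,c)\in[1,\infty)\times[0,\ell]\times[0,\infty)$. In case (I) put $\phi=0$ and
$$U(v,w,c)=(v,vw,c),\qquad h(x;v,w)=\sqrt{1+v^2(x-w)^2}-1.$$
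In case (II) let $\phi$ be a strictly convex $C^1$ function on $[0,\ell]$ with $\phi'(x_*(t))=\int_0^t\psi$, and put
$$U(v,w,c)=\big(v,\ v\phi'(w),\ v[w\phi'(w)-\phi(w)]+c\big),$$
$$h(x;v,w)=v\,[\phi(x)-\phi(w)-\phi'(w)(x-w)].$$
In both cases $U$ is continuous and proper, and
$$L(x,U(v,w,c))+v\phi(x)=h(x;v,w)+c. \tag{6.4}$$
For $x\in[0,\ell]$ we have $h\ge0$, with equality only when $x=w$. Moreover $h\to\infty$ as $v\to\infty$, uniformly when $|x-w|$ is bounded away from zero.

Let $s\in E_j$ and $v_*(t)<\infty$. We claim that
$$h(x_*(s);v_*(t),x_*(t))\ge a_j>0. \tag{6.5}$$
In case (I) this follows from (6.3), with $a_j=\sqrt{1+\varepsilon_j^4}-1$. In case (II) the left-hand side equals
$$v_*(t)\int_s^t(x_*(\sigma)-x_*(s))\psi(\sigma)\,d\sigma\ \ge\ \varepsilon_j^3|t-s|^{-b}\int_0^{|t-s|}\xi^{\,b-1}\,d\xi,$$
so we can take $a_j=\varepsilon_j^3$. The function $d=\sup_ja_j\chi_{E_j}$ is bounded and upper semicontinuous, and $\{d>0\}=E$.

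Let $\Omega$ be the image under $U$ of the triples that satisfy
$$v\ge\min\{v_*(T(w)),1/c\},\qquad h(x_*(s);v,w)+c\ge d(s)\quad\text{for all }s\in[0,1], \tag{6.6}$$
where $1/0=\infty$. These triples form a closed set, so $\Omega$ is closed. By (6.5),
$$u_*(t)=U(v_*(t),x_*(t),0)\in\Omega$$
whenever $v_*(t)<\infty$. On the remaining null set give $u_*$ any fixed value in $\Omega$. Since $|u_*|=O(v_*)$, we have $u_*\in L^p$.

Every feasible trajectory increases from $0$ to $\ell$. By (6.4) its cost is
$$\int_0^1(h+c)\,dt-\int_0^\ell\phi\,dx.$$
Hence $u_*$ is optimal, and any optimal process has $c=0$ and $w=x$ a.e. For such a process (6.6) gives $\dot x\ge v_*(T(x))$ a.e. Since $T(y)=\int_0^ydz/v_*(T(z))$, we have
$$T(x(t))=\int_0^t\frac{\dot x}{v_*(T(x))}\,d\sigma.$$
The integrand is at least $1$, and $T(x(1))=1$. Therefore $T(x(t))=t$, so that $x=x_*$ and $u=u_*$ a.e.

In both cases $L_x(x_*,u_*)=-\frac d{dt}\phi(x_*)$. The adjoint equation gives $\eta=\lambda_0\phi(x_*)+\eta_1$ with a constant $\eta_1$. By (6.4),
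$$P(s)F(X_*(s),U(v,w,c))=\eta_0+\eta_1v+\lambda_0[h(x_*(s);v,w)+c].$$
Condition (b) says that $\eta_0+\eta_1v_*=0$ a.e., which forces $\eta_0=\eta_1=0$. So the multiplier is unique once we normalize $\lambda_0=-1$, and then $D\ge d$ by (6.6).

Finally, fix $s$ and $c>d(s)$. The triple $(v,x_*(s),c)$ satisfies (6.6) for large $v$. Indeed, $d<c$ in a neighbourhood of $s$, and $h\to\infty$ uniformly outside that neighbourhood. This gives $D(s)\le c$. Thus $D=d$. ∎

**Remark 2.** Theorems 4 and 6 show that the possible exceptional sets are exactly those in $\mathcal G^\sigma_{\gamma_1}$. For problems that satisfy Assumption 2 and have a unique multiplier up to scaling, Theorems 5 and 6 show that they are exactly those in $\mathcal G^\sigma_{\gamma_2}$.

The Cantor set with contraction ratio $\theta$ belongs to $\mathcal G_\gamma$ when $2\theta^\gamma<1$. Countable unions of such sets show that the dimensions $\gamma_1$ and $\gamma_2$ are attained. For $p=1$:

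- the Cantor set with ratio $1/3$ is never exceptional;
- the one with ratio $1/5$ occurs in case (I), but never for the multiplier of Theorem 5;
- the one with ratio $1/9$ occurs in case (II).

**Remark 3.** The choice $E=\{1\}$ shows that, for any $p<2$, the boundary conditions for $\eta_0$ in [11] cannot in general be rewritten as conditions for $-M$. In case (II) the expression (6.4) is linear in $u$. We may therefore replace $\Omega$ by its closed convex hull without affecting the optimality of $u_*$ or the function $D$.

### 6.2 Extremals

Consider the analogue of case (II) in $\mathbb R^n$:
$$\dot x=u',\qquad L=u^0-x\cdot u'',\qquad u=(u^0,u',u'')\in\Omega\subset\mathbb R^{2n+1}. \tag{6.7}$$

**Theorem 7.** *Let $1\le p<2$ and $0<\gamma<\gamma_1$. There is an $n$ with the following property. For every non-empty $E\in\mathcal G_\gamma$ in $[0,1]$, the problem (6.7), with a suitable closed set $\Omega$ and suitable endpoints, has an extremal with control in $L^p$ and a multiplier such that $\lambda_0=-1$, $D=0$ outside $E$, and $\inf_ED>0$.*

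*Proof.* We have $b=(1-\gamma)/p\in(1/2,1)$. Choose $\delta\in(0,1/2)$ with $(1+2\delta)(1-b)\le b$. We first construct a $C^1$ curve $\Psi:\mathbb R\to\mathbb C^n$ such that
$$k(\sigma,h):=\operatorname{Im}\langle\Psi(\sigma+h)-\Psi(\sigma),\Psi'(\sigma)\rangle\ge c|h|^{1+2\delta},\qquad|h|\le1, \tag{6.8}$$
for some $c>0$.

Let $\nu=n-1$. For $j\ge0$ put $\mu_j=2^j$ and $a_j=2^{-j\delta}$, and let $\mathbf e_j$ be the standard basis vector of $\mathbb C^\nu$ with index $j$ modulo $\nu$. Write $\sum'$ for a sum over the ordered pairs $j\ne l$ with $j\equiv l\pmod\nu$. Define $\Psi(\sigma)=(z(\sigma),\sigma+iy(\sigma))$, where
$$z(\sigma)=\sum_j\frac{a_j}{i\mu_j}e^{i\mu_j\sigma}\mathbf e_j,\qquad y(\sigma)={\sum}'\,a_ja_l\,\mu_j\frac{\cos(\mu_j-\mu_l)\sigma}{(\mu_j-\mu_l)^2}.$$
Both series can be differentiated once term by term, because $\mu_j\le2|\mu_j-\mu_l|$. The last coordinate contributes $y(\sigma+h)-y(\sigma)-hy'(\sigma)$ to $k$.

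Put $S_h(\mu)=(1+i\mu h-e^{i\mu h})/\mu^2$, so that
$$\frac{e^{i\mu h}-1}{i\mu}=h+i\mu S_h(\mu).$$
Insert this in the contribution of $z$. The terms $ha_ja_l\sin(\mu_j-\mu_l)\sigma$ cancel in pairs, and we obtain
$$k(\sigma,h)=\sum_ja_j^2\,\frac{1-\cos\mu_jh}{\mu_j}+{\sum}'a_ja_l\,\mu_j\operatorname{Re}\Big\{e^{i(\mu_j-\mu_l)\sigma}\big[S_h(\mu_j)-S_h(\mu_j-\mu_l)\big]\Big\}.$$
For $h\ne0$, the term of the first sum with $1\le\mu_j|h|<2$ is at least $\frac14(1-\cos1)|h|^{1+2\delta}$. The other terms of that sum are non-negative.

For the second sum we use
$$|S_h(\mu)|\le\frac{Ch^2}{1+|\mu h|},\qquad|S_h'(\mu)|\le\frac{C|h|^3}{(1+|\mu h|)^2}.$$
The first bound when $j<l$, and the second when $j>l$, give
$$\mu_j|S_h(\mu_j)-S_h(\mu_j-\mu_l)|\le C|h|\min\{1,\ 2^{\min(j,l)}|h|\}.$$
The second sum is therefore bounded in absolute value by
$$\frac{C|h|}{2^{\nu\delta}-1}\sum_{l\ge0}2^{-2l\delta}\min\{1,2^l|h|\}\le\frac{C_\delta}{2^{\nu\delta}-1}\,|h|^{1+2\delta},$$
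where $C_\delta$ does not depend on $\nu$. This proves (6.8) for large $\nu$.

Now let $\sigma(t)=c_0\int_0^t\operatorname{dist}(s,E)^{-b}\,ds$, with $c_0$ chosen so that $\sigma(1)=1$. By (6.1), $\dot\sigma\in L^p$. Define real vectors $x_*$ and $\eta$ by $x_*-i\eta=\Psi(\sigma(t))$. For $t\notin E$ put
$$u_*=(\eta\cdot\dot x_*-x_*\cdot\dot\eta,\ \dot x_*,\ -\dot\eta).$$
Let $\Omega$ be the closure of the set of these values, and give $u_*$ a fixed value in $\Omega$ on $E$. With $\lambda_0=-1$ and $\eta_0=0$ the state and adjoint equations hold. For $t\notin E$,
$$\mathcal E(s,t)=\dot\sigma(t)\,k\big(\sigma(t),\sigma(s)-\sigma(t)\big)\ge c\,\dot\sigma(t)\,|\sigma(s)-\sigma(t)|^{1+2\delta},$$
and $\mathcal E(t,t)=0$. This gives (b) and (c), and $D=0$ outside $E$.

If $s\in E$, then $\dot\sigma(t)\ge c_0|t-s|^{-b}$ and $|\sigma(s)-\sigma(t)|\ge c_0|t-s|^{1-b}$. By the choice of $\delta$, we get $D(s)\ge c\,c_0^{2+2\delta}$. ∎

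**Remark 4.** Take $E$ of Hausdorff dimension between $\gamma_2$ and $\gamma_1$. Then Theorem 7 shows that Theorem 5 cannot be deduced from (a)–(d). If we fix the value of the integral by a constraint and take $g_0=0$, the same process becomes optimal and keeps the same adjoint vector. So Theorem 5 does not hold for every multiplier either. The dimension $n$ in our construction grows as $\gamma\to\gamma_1$, and we have not determined the best exponent for extremals in a fixed dimension.
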